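# Identification of index models with few special regressors: When is connectedness enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fosgerau and Kristensen (2021) identify a $J$-dimensional index model from $J$ special regressors and a connected support. We ask how many of these regressors can be dropped when the model comes from utility maximization. Under a linear independence condition on the choice probabilities, connectedness still gives identification if at most two are dropped, and can fail if three or more are. If the support is connected by curves of finite length, one special regressor is enough for any number of alternatives. These identification results need no differentiability, injectivity, large support or further exclusion restrictions. With a single price and an open connected index support, every multinomial probit is identified among all additive random utility models. Regular models with independent shocks, and latent class logits, are identified exactly when no two of the remaining alternatives satisfy independence of irrelevant alternatives. In competing risks and Roy models, the observed duration or wage can serve as the special regressor.

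**Keywords:** Nonparametric identification, Discrete choice, Competing risks, Special regressor, Morse–Sard theorem.

## 1. Introduction

We study the index model
$$\Pi(w,x)=\Lambda\big(g(w)+h(x)\big),\tag{1.1}$$
where $\Pi$ is observed, $g$ is known, and the $\mathbb R^J$-valued functions $\Lambda$ and $h$ are unknown. Fosgerau and Kristensen (2021), henceforth FK, show that $h$ and $\Lambda$ are identified if $\Lambda$ is injective and the support of the index is connected. Their special regressors $g(W)$ must vary continuously in all $J$ directions. In a choice model, this calls for independent variation in the prices of all alternatives but one. Often only one or two prices vary, as when a subsidy is randomized for a single option.

Suppose then that $g(W)$ varies only in a subspace of dimension $k\ge1$, so that $m=J-k$ special regressors are missing. For a general injective $\Lambda$, identification is lost as soon as $m=1$. In the choice models that motivate (1.1), however, $\Lambda$ is the gradient of a convex surplus function. How many special regressors does this structure replace, and is connectedness still the right support condition? Our answer has three parts.

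First, one special regressor is enough for any $J$. We require the choice probabilities to be continuous in the index and linearly independent as functions of $w$, and the index support to be connected by curves of finite length. A single continuous covariate, entering every utility in an unknown way, can provide such a support.

Second, mere connectedness suffices if and only if $m\le2$. For $m\ge3$, even an analytic probit model with affine $h$ can be observationally equivalent to a different perturbed utility model. With one price and $m\ge7$, the equivalent model can itself be a random utility model.

Third, we find exactly when one price identifies three standard families of random utility models: probit, independent shocks and latent class logit. The only obstruction is that two of the other alternatives satisfy independence of irrelevant alternatives (IIA). Thus every probit is nonparametrically identified. Among regular models with i.i.d. shocks, logit is the only one that is not.

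The source of identification is easy to see in a smooth model. Let $w$ be the price of alternative $0$, and let $\Pi_0=1-\sum_{j\ge1}\Pi_j$. Symmetry of the Jacobian of $\Lambda$ gives
$$\partial_x\Pi_0(w,x)=-\sum_{j=1}^J\partial_w\Pi_j(w,x)\,\partial_xh_j(x).\tag{1.2}$$
For fixed $x$, this is one linear equation in $\partial_xh(x)$ for each price. It determines all $J$ derivatives if the pattern of substitution changes enough with the price.

Without smoothness, we replace (1.2) by a convexity inequality. It shows that the difference between two candidate indices has zero derivative on the support. What remains is a classical question: must such a function be constant on a connected set? The threshold at $m=2$ comes from the Morse–Sard theorem and from the counterexample of Whitney (1935).

The identification results for multinomial choice in Matzkin (1993), Lewbel (2000), Allen and Rehbeck (2019) and FK rely on alternative-specific regressors or on $J$-dimensional variation in a known index. Berry and Haile (2024) use $J$ continuous consumer characteristics. The use of symmetry for identification follows Allen and Rehbeck (2019), and the use of convexity inequalities follows Shi, Shum and Song (2018), whose index is linear. The closest recent work is Kristensen and Zhu (2026). They combine symmetry either with alternative-specific regressors or with variation of the Jacobian across values of a control. The cross-derivative step in our Theorem 3 is related to the latter approach. We know of no earlier counterpart to the threshold in Theorems 1 and 2, or to the characterization in Theorem 3.

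For competing risks and Roy models, Heckman and Honoré (1989, 1990) use limiting values of the covariates. Abbring and van den Berg (2003) and Lee (2006) impose mixed proportional hazard or linear index structure. Lee and Lewbel (2013) need neither limits nor exclusion restrictions, but impose an operator rank condition, which they verify in an example. FK note that primitive conditions for it are unknown. We give primitive conditions for identification with any number of risks. In this setting, (1.2) is an instance of the formula for quantile derivatives in Hoderlein and Mammen (2007).

Section 2 presents the examples and Section 3 the assumptions. Section 4 contains the general results, Section 5 treats models with one special regressor, and Section 6 concludes.

## 2. Two motivating examples

### 2.1. Discrete choice with few prices

In an additive random utility model (ARUM), the utilities are $U_0=0$ and $U_j=a_j+\varepsilon_j$ for $j=1,\dots,J$. Here $a=g(W)+h(X)$, and $\varepsilon$ is independent of $(W,X)$ with distribution function $F$. Let $\Lambda(a)$ collect the choice probabilities of alternatives $1,\dots,J$, and let $\Lambda_0=1-\sum_{j\ge1}\Lambda_j$. The surplus
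$$G(a)=E\big[\max\{0,\max_j(a_j+\varepsilon_j)\}-\max\{0,\max_j\varepsilon_j\}\big]$$
is finite and convex, and $\Lambda(a)\in\partial G(a)$ under any tie-breaking rule. If $\varepsilon$ has a density, then $\Lambda=\nabla G$ is continuous (McFadden, 1981; Sørensen and Fosgerau, 2022).

In a perturbed utility model, $\Lambda(a)$ maximizes $a\cdot p+\Omega(p)$ over choice probabilities $p$. It is again a subgradient of the convex value function.

If only $k\le J$ prices vary, then $g(W)$ lies in a $k$-dimensional subspace. Labelling one of the priced alternatives $0$, this subspace contains $\iota=(1,\dots,1)$. With a single price, $g(w)=w\iota$.

We will use a formula linking $\Lambda$ to $F$. Suppose $\varepsilon$ has a density and $F$ is $C^1$. Differentiate
$$G(a)-G(a-s\iota)=\int_0^s\{1-F(u\iota-a)\}\,du$$
in $a$ and let $s\to\infty$. Writing $\partial_\iota$ for the derivative along $\iota$, we obtain
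$$\Lambda(a)=\int_0^\infty\nabla F(u\iota-a)\,du,\qquad \partial_\iota\Lambda(a)=\nabla F(-a).\tag{2.1}$$

We call an ARUM *regular* if $\varepsilon$ has a continuous positive density $f$ and $\Lambda$ is real analytic. Then $F(t)=\Lambda_0(-t)$ is analytic and every $\partial_jF$ is positive. The Hessian of $G$ has nonpositive off-diagonal entries and, by (2.1), positive row sums. It is therefore positive definite.

### 2.2. Competing risks and Roy models

Let the latent failure times satisfy
$$\ln T_j=h_j(X)-\varepsilon_j,\qquad j=1,\dots,J,\tag{2.2}$$
with $\varepsilon$ independent of $X$. We observe $Y=\min_jT_j$ and the cause of failure $D$. There is no special regressor in (2.2). However,
$$\Pr(\ln Y\le w,\ D=j\mid X=x)=\Lambda_j\big(w\iota-h(x)\big),\tag{2.3}$$
where $\Lambda$ is the ARUM generated by $\varepsilon$. Log time acts as the price of the alternative "survive". The Roy model, in which the chosen sector and $\max_j\{h_j(X)+\varepsilon_j\}$ are observed, is the same model up to signs.

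## 3. General framework

Let $V\subseteq\mathbb R^J$ be a known subspace of dimension $k\ge1$ containing the values of $g$, and put $m=J-k$. Let $\mathcal X$ be the support of $X$. For each $x\in\mathcal X$, let $\mathcal G(x)$ be a nonempty, relatively open subset of $V$ within the support of $g(W)$ given $X=x$. Since $g$ is known, we write $v=g(w)$ and take $\Pi(v,x)$ as known for $v\in\mathcal G(x)$.

A *structure* is a pair $(\Lambda,h)$ such that $\Lambda(a)\in\partial G(a)$ for all $a$, for some convex $G:\mathbb R^J\to\mathbb R$. Two structures are *observationally equivalent* if
$$\tilde\Lambda(v+\tilde h(x))=\Lambda(v+h(x))\quad\text{for all }x\in\mathcal X,\ v\in\mathcal G(x).$$

**Definition 1.** The function $h$ is *identified* if $\tilde h-h$ is constant for every observationally equivalent structure. It is *identified among ARUMs* if this holds for every observationally equivalent ARUM.

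A normalization $h(x_0)=0$ removes the constant. Then $\Lambda$ is identified on the index support
$$\mathcal A=\bigcup_{x\in\mathcal X}\mathcal A(x),\qquad \mathcal A(x)=h(x)+\mathcal G(x).$$

The convexity requirement is essential when $m\ge1$. Let $P$ be the orthogonal projection on $V^\perp$. For any $\theta:V^\perp\to V$, the functions $h+\theta(Ph)$ and $a\mapsto\Lambda(a-\theta(Pa))$ reproduce $\Pi$, and the latter is injective if $\Lambda$ is.

The following assumptions concern only the true structure. Competing structures are unrestricted.

**Assumption 1.** $\Lambda$ is continuous.

**Assumption 2.** For each $x\in\mathcal X$, the functions $1,\Pi_1(\cdot,x),\dots,\Pi_J(\cdot,x)$ are linearly independent on every nonempty open subset of $\mathcal G(x)$.

Assumption 2 involves only observables. It says that the set traced out by the choice probabilities as prices vary has no piece lying in a hyperplane. Unlike injectivity, it is informative even when this set is a curve.

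When $m=0$, Assumption 2 follows from FK's injectivity assumption. Indeed, if $d\cdot\Lambda$ is constant on an open set for some $d\neq0$, then $G$ is affine along $d$ there with constant slope. Its gradient then repeats along $d$ at points of differentiability.

For the support condition, let $B_r=\{v\in V:|v|<r\}$ and $\mathcal A_r=\{a:a+B_r\subseteq\mathcal A\}$.

**Assumption 3.** Any two points of $\mathcal A$ lie in a connected subset of $\mathcal A_r$ for some $r>0$.

**Assumption 3′.** Any two points of $\mathcal A$ lie on a curve of finite length in $\mathcal A_r$ for some $r>0$.

The radius $r$ prevents price variation from vanishing along the connecting set. If $\mathcal A$ is open, both assumptions are equivalent to connectedness of $\mathcal A$. For $m=0$, they therefore reduce to FK's condition.

Suppose instead that $\mathcal G(x)$ is a fixed connected set. Then Assumption 3 holds whenever $h(\mathcal X)$ is connected. Assumption 3′ holds, for example, if $\mathcal X$ is an interval and $h$ is Lipschitz. Only the image of $h$ matters, so $h$ may be discontinuous and $X$ may have discrete components.

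We suppress control variables. If $\Lambda$ depends on a control $z$, our results apply at each $z$. They can then be pasted across overlapping supports of $X$ as in FK.

## 4. Main results

### 4.1. Identification

Fix an observationally equivalent structure $(\tilde\Lambda,\tilde h)$ with convex function $\tilde G$. Say that $\tilde a$ *matches $a$ at radius $r$* if $\tilde\Lambda(\tilde a+v)=\Lambda(a+v)$ for all $v\in B_r$. Our first lemma is the nonsmooth version of (1.2). It uses none of the assumptions.

**Lemma 1.** *Suppose $\tilde a$ matches $a$ and $\tilde a'$ matches $a'$, both at radius $r$. Put $p(v)=\Lambda(a+v)$, $p'(v)=\Lambda(a'+v)$ and $d=(\tilde a'-a')-(\tilde a-a)$. There is a constant $c$ such that, for all $v\in B_r$,*
$$|p(v)\cdot d-c|\le\big(p'(v)-p(v)\big)\cdot(a'-a)+|p'(v)-p(v)|\,|d|.\tag{4.1}$$

*Proof.* On a segment, the increment of a finite convex function is the integral of any selection of its subgradients. Hence $\tilde G(\tilde a+v)-G(a+v)$ is constant on $B_r$, and so is $\tilde G(\tilde a'+v)-G(a'+v)$. Let $c$ be the second constant minus the first. Define
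$$R=G(a'+v)-G(a+v)-p(v)\cdot(a'-a),$$
$$\tilde R=\tilde G(\tilde a'+v)-\tilde G(\tilde a+v)-p(v)\cdot(\tilde a'-\tilde a).$$
Then $c-p(v)\cdot d=\tilde R-R$. The subgradient inequalities give
$$0\le R\le(p'-p)\cdot(a'-a),\qquad 0\le\tilde R\le(p'-p)\cdot(a'-a+d).$$
Since $|\tilde R-R|\le\max(R,\tilde R)$, the result follows. ∎

Take $a=a'\in\mathcal A$ in Lemma 1. Then $p(v)\cdot d$ is constant in $v$, so $d=0$ under Assumption 2. Consequently,
$$\delta(a)=\tilde h(x)-h(x)\quad\text{for any }x\text{ with }a\in\mathcal A(x)\tag{4.2}$$
is a well-defined function on $\mathcal A$. It is locally constant along $V$, because each $\mathcal G(x)$ is relatively open. For $a\in\mathcal A_r$, it is therefore constant on $a+B_r$, and $a+\delta(a)$ matches $a$ at radius $r$.

We must show that $\delta$ is constant. For $m=0$ this already follows from connectedness, without Assumption 1, which is FK's argument. For $m\ge1$ we have to compare points whose price slices never meet.

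**Lemma 2.** *Let Assumptions 1 and 2 hold. Fix $r>0$, and let $\bar\Lambda(a)$ be the average of $\Lambda(a+v)$ over $v\in B_r$. For each $a^0\in\mathcal A_r$ there are an open ball $N$ centred at $a^0$ and a constant $C$ such that*
$$|\delta(a')-\delta(a)|\le C\,\big(\bar\Lambda(a')-\bar\Lambda(a)\big)\cdot(a'-a)\quad\text{for all }a,a'\in N\cap\mathcal A_r.\tag{4.3}$$

*Proof.* Let $\kappa(a)$ be the minimum over unit vectors $e$ of the average of $|(\Lambda(a+v)-\bar\Lambda(a))\cdot e|$ over $B_r$. This function is continuous, and $\kappa(a^0)>0$ by Assumption 2. Choose $N$ and $\kappa_0>0$ such that $\kappa\ge\kappa_0$ on $N$ and
$$|\Lambda(a'+v)-\Lambda(a+v)|\le\kappa_0/4\quad\text{for }a,a'\in N,\ v\in B_r.$$

Apply Lemma 1 with $d=\delta(a')-\delta(a)$. The mean absolute deviation of $p(v)\cdot d$ from its mean is at most twice its mean absolute deviation from $c$. Averaging (4.1) thus gives
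$$\kappa_0|d|\le2\big(\bar\Lambda(a')-\bar\Lambda(a)\big)\cdot(a'-a)+\kappa_0|d|/2.$$
Take $C=4/\kappa_0$. ∎

The next lemma is a standard fact of Morse–Sard type (see Norton, 1986; Bates, 1993). We include a short proof, writing $|\cdot|$ also for Lebesgue measure.

**Lemma 3.** *Let $E\subset\mathbb R^2$ be bounded, and let $q:E\to\mathbb R$ satisfy $|q(y')-q(y)|\le C|y'-y|^2$. Then $q(E)$ has measure zero.*

*Proof.* Extending $q$ by continuity, we may assume that $E$ is compact. Fix an integer $n$. Partition the plane into squares of side $l$, and divide each into $n^2$ equal subsquares. The squares meeting $E$ lie in the $2l$-neighbourhood $E_l$ of $E$.

Call a square *full* if all its subsquares meet $E$. Two points of $E$ in a full square are joined by a chain in $E$ of at most $2n$ steps, each of squared length at most $5l^2/n^2$. So $q$ varies by at most $10Cl^2/n$ on a full square.

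On any other square meeting $E$, the function $q$ varies by at most $2Cl^2$. Such a square has a subsquare contained in $E_l\setminus E$, so these squares have total area at most $n^2|E_l\setminus E|$. Therefore
$$|q(E)|\le\frac{10C}{n}|E_l|+2Cn^2|E_l\setminus E|.$$
Let $l\to0$ and then $n\to\infty$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $h$ is identified if either*

*(i) Assumption 3′ holds; or*

*(ii) Assumption 3 holds and $m\le2$.*

*Proof.* Since $\bar\Lambda$ is continuous, (4.3) shows that $\delta$ is continuous on each $\mathcal A_r$. It also shows that $\delta(a')-\delta(a)=o(|a'-a|)$ as $a'\to a$ within $\mathcal A_r$.

(i) Parametrize a curve $\gamma$ in $\mathcal A_r$ by arc length. Then $\delta\circ\gamma$ has derivative zero everywhere, so it is constant.

(ii) Fix $r>0$ and $a^0\in\mathcal A_{2r}$. Take the ball $N$ of Lemma 2 with radius less than $r$, and put
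$$S=(a^0+V^\perp)\cap N\cap\mathcal A_r.$$
If $a\in N\cap\mathcal A_{2r}$, then $a^0+P(a-a^0)$ belongs to $S$ and has the same value of $\delta$ as $a$. Thus $\delta(N\cap\mathcal A_{2r})\subseteq\delta(S)$.

Define $M(a)=P(a+\bar\Lambda(a))$. For $a,a'\in S$ we have $a'-a\in V^\perp$, so
$$|M(a')-M(a)|^2\ge|a'-a|^2+2\big(\bar\Lambda(a')-\bar\Lambda(a)\big)\cdot(a'-a).$$
The last term is nonnegative, since $\Lambda$ is monotone. Hence $M$ is injective on $S$, and (4.3) gives
$$|\delta(a')-\delta(a)|\le C|M(a')-M(a)|^2.$$
The set $M(S)$ is a bounded subset of a space of dimension $m\le2$. Lemma 3, applied to $\delta_j\circ M^{-1}$, shows that $\delta_j(S)$ has measure zero for each $j$.

Countably many such balls cover $\mathcal A_{2r}$, so $\delta_j(\mathcal A_{2r})$ has measure zero. The image under $\delta_j$ of a connected subset of $\mathcal A_{2r}$ is an interval of measure zero, and hence a point. As $r$ was arbitrary, Assumption 3 makes $\delta$ constant. ∎

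The map $M$ is the parametrization of Minty (1962). It lets us avoid any smoothness condition on $\Lambda$. Part (ii) is akin to the Morse–Sard theorem for differences of convex functions on the plane (Pavlica and Zajíček, 2006).

If $\mathcal A$ is open, Theorem 1 identifies $\Lambda$ on an open set. The response of demand to every price is then identified, although only one price may ever have varied.

### 4.2. The limits of connectedness

We now show that the bound $m\le2$ is sharp. We first verify Assumption 2 in a familiar model.

**Lemma 4.** *Let $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. For all $t$ in an open set of full measure, the functions $u\mapsto\partial_jF(t+u\iota)$, $j=1,\dots,J$, are linearly independent on every interval.*

*Proof.* These functions are analytic in $u$, so it does not matter which interval we use. Their Gram determinant over $[0,1]$ is analytic in $t$. It thus suffices to find one $t$ at which they are independent. We use induction on $J$, the case $J=1$ being trivial.

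Label the coordinates so that $\varepsilon_J$ has the largest variance. As $t_J\to\infty$, the first $J-1$ functions converge boundedly to their counterparts for $(\varepsilon_1,\dots,\varepsilon_{J-1})$. By induction, their Gram determinant is not identically zero. We can therefore choose $t$ such that these $J-1$ functions are independent and $t_J<t_j$ for all $j<J$.

With $\varphi_j$ the density of $\varepsilon_j$,
$$\partial_jF(t+u\iota)=\varphi_j(t_j+u)\Pr(\varepsilon_i\le t_i+u\text{ for all }i\ne j\mid\varepsilon_j=t_j+u).$$
For $j=J$, the conditional probability tends to one as $u\to\infty$, because $\Sigma_{iJ}/\Sigma_{JJ}<1$ for $i<J$. For $j<J$, we have $\varphi_j(t_j+u)=o(\varphi_J(t_J+u))$. The last function thus dominates the others, and is not in their span. ∎

By (2.1), a probit model with $\iota\in V$ satisfies Assumption 2 whenever $-\mathcal A$ lies in this open set.

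Whitney (1935) showed that, for each $n\ge2$, there are a $C^{n-1}$ function on $\mathbb R^n$ and an arc of its critical points on which it is not constant. We use the case $n=3$. To stay within random utility models, we also need an example built from functions of one variable. It starts from the classical device of adding Cantor sets of critical values (Grinberg, 1985), and then connects the critical points.

**Lemma 5.** *There are $\psi\in C^2(\mathbb R)$ and a compact connected set $\mathcal X\subset\mathbb R^7$ with the following property. Put*
$$\omega(y)=\psi(y_1)+2\psi(y_2)+4\psi(y_3),\qquad \phi(y,y',s)=s\,\omega(y)+(1-s)\,\omega(y').$$
*Then $\nabla\phi=0$ on $\mathcal X$ and $\phi(\mathcal X)=[0,1]$.*

*Proof.* Let $\mathcal C\subset[0,1]$ be the Cantor set obtained by repeatedly removing middle fifths. The gaps removed at stage $n\geq1$ have length $l_n=\frac15(2/5)^{n-1}$. Fix a $C^1$ probability density $\beta$ that is positive exactly on $(0,1)$. On a stage-$n$ gap with left endpoint $y_0$, set
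$$\psi'(y)=\tfrac67\,8^{-n}\,l_n^{-1}\beta\big((y-y_0)/l_n\big).$$
Set $\psi'=0$ elsewhere, and $\psi(0)=0$. The stage-$n$ bumps have $C^1$ norm $O((25/32)^n)$, so $\psi$ is $C^2$. It is strictly increasing on $[0,1]$.

The increment of $\psi$ over an interval remaining after stage $n$ is $8^{-n}/7$. Hence $\psi$ sends the point of $\mathcal C$ with binary address $(b_n)$ to $\sum_nb_n8^{-n}$. Octal expansions then give $\omega(\mathcal C^3)=\omega([0,1]^3)=[0,1]$.

For $c\in[0,1]$, the level set $L_c=\{y\in[0,1]^3:\omega(y)=c\}$ is connected, because $\psi$ maps it coordinatewise and homeomorphically onto a convex set. Its subset $D_c=L_c\cap\mathcal C^3$ is nonempty. Define
$$\mathcal X=\{(y,y',s)\in[0,1]^7:\ \omega(y)=\omega(y');\ \ s=0\text{ or }y\in\mathcal C^3;\ \ s=1\text{ or }y'\in\mathcal C^3\}.$$
This set is compact, and $\nabla\phi=0$ on it. The fibre of $\phi|_{\mathcal X}$ over $c$ is
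$$(D_c\times L_c\times\{1\})\cup(L_c\times D_c\times\{0\})\cup(D_c\times D_c\times[0,1]).$$
It is the union of the connected sets $\{y\}\times L_c\times\{1\}$ and $L_c\times\{y'\}\times\{0\}$, for $y,y'\in D_c$, with a segment joining each set of the first kind to each set of the second. So every fibre is connected. A compact space that maps continuously onto $[0,1]$ with connected fibres is connected. ∎

**Theorem 2.** *Let $\Lambda$ be a regular ARUM and $O\subseteq\mathbb R^J$ a nonempty open set.*

*(i) If $m\ge3$, there are a compact connected $\mathcal X$, an affine $h$ and a ball $\mathcal G(x)=B_r$, with $\mathcal A\subseteq O$, for which $h$ is not identified. The equivalent structure is a perturbed utility model with injective $C^1$ choice probabilities.*

*(ii) If $V=\operatorname{span}(\iota)$ and $m\ge7$, the equivalent structure can be taken to be an ARUM with a continuous positive density.*

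*Assumptions 1 and 3 hold in both cases. If $\Lambda$ is a probit model and $\iota\in V$, Assumption 2 also holds for a suitable $O$.*

*Proof.* In (i), let $n=3$ and take Whitney's function $\phi$ and arc $\mathcal X$. In (ii), let $n=7$ and take $\phi$ and $\mathcal X$ from Lemma 5.

Choose an affine surjection $\ell:\mathbb R^J\to\mathbb R^n$ that is constant along $V$, and let $h$ be an affine right inverse. In (ii), take $\ell_i(a)=\lambda(a_i-a_J)+\text{const}$ for $i=1,\dots,7$. By rescaling and translating, we can arrange that $\mathcal A=h(\mathcal X)+B_r\subseteq O$ for some $r>0$.

Fix a nonzero $v_0\in V$. Let $\chi$ be smooth, compactly supported, and equal to one near the closure of $\mathcal A$. For small $\epsilon>0$, put
$$\tilde G(a)=G\big(a-\epsilon\chi(a)\phi(\ell(a))v_0\big),\qquad\tilde h(x)=h(x)+\epsilon\phi(x)v_0.$$
At $v+\tilde h(x)$, with $v\in B_r$ and $x\in\mathcal X$, the inner map takes the value $v+h(x)$. Its Jacobian there is the identity, because $\nabla\phi(x)=0$. Thus
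$$\nabla\tilde G(v+\tilde h(x))=\Lambda(v+h(x)),$$
while $\tilde h-h$ is not constant. It remains to show that $\tilde G$ is a model of the stated kind.

(i) The function $\Theta=\tilde G-G$ is supported in a fixed compact set and tends to zero in $C^2$ as $\epsilon\to0$. For small $\epsilon$, therefore, $\tilde G$ has a positive definite Hessian and its gradient lies in the interior of the probability simplex. It is the value function of the perturbed utility model with $\Omega=-\tilde G^*$, where $\tilde G^*$ is the convex conjugate.

(ii) Now $\Theta$ is a smooth function of $a$ and of $\psi(\ell_1(a)),\dots,\psi(\ell_6(a))$. This smooth function is $O(\epsilon)$ on compact sets, together with each of its derivatives.

The operator $\partial_\iota$ does not act on $\psi(\ell_i(a))$. Among $\partial_1,\dots,\partial_J$, only $\partial_i$ and $\partial_J$ do. Hence $\partial_1\cdots\partial_J\partial_\iota\Theta$ involves at most two derivatives of $\psi$. It is continuous, uniformly $O(\epsilon)$ and supported in a fixed compact set.

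Since $f$ is bounded away from zero on compact sets,
$$\tilde F(t)=F(t)-(\partial_\iota\Theta)(-t)$$
is a $C^1$ distribution function with a continuous positive density when $\epsilon$ is small. By (2.1), its choice probabilities are $\Lambda+\nabla\Theta=\nabla\tilde G$.

The last statement of the theorem follows from Lemma 4 and the discussion of Assumption 3. ∎

## 5. Applications

### 5.1. Random utility with one price

Let $J\ge2$ and $g(w)=w\iota$, so that only the price of alternative $0$ varies. Assumption 2 is sufficient for identification but not necessary. For instance, it fails in a latent class logit with fewer than $J$ classes. We now derive an exact condition.

Say that alternatives $i$ and $j$ *satisfy IIA* if $\Lambda_i(a)/\Lambda_j(a)$ depends only on $a_i-a_j$. Throughout this subsection the true model is a regular ARUM. Competing ARUMs may have any distribution and any tie-breaking rule.

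**Lemma 6.** *Let $\mathcal A$ be open, and let $(\tilde\Lambda,\tilde h)$ be an observationally equivalent ARUM. Then $\delta$ in (4.2) is well defined, locally Lipschitz and locally constant along $\iota$. For almost every $a\in\mathcal A$,*
$$\sum_{j=1}^J\partial_jF(u\iota-a)\,\nabla\delta_j(a)=0\quad\text{for all }u\in\mathbb R.\tag{5.1}$$

*Proof.* Give every index vector a zeroth coordinate equal to zero. For $S\subset\{0,\dots,J\}$, write $\Lambda_S=\sum_{j\in S}\Lambda_j$. Every ARUM has the property
$$\min_{j\in S}(b'_j-b_j)>\max_{j\notin S}(b_j'-b_j)\quad\Longrightarrow\quad\tilde\Lambda_S(b')\ge\tilde\Lambda_S(b).\tag{5.2}$$
Indeed, if some optimal choice at $b$ lies in $S$, then every optimal choice at $b'$ does.

Let $\tilde a$ and $\tilde a'$ match $a$ and $a'$ at radius $r$, with $a,a'$ in a compact ball $N$. Put $u_0=r/\sqrt J$. Let $L$ be a Lipschitz constant for all the $\Lambda_S$ on $N$. By (2.1), the derivatives $\partial_\iota\Lambda_j$, $j\ge1$, have a common lower bound $\theta>0$ on $N+B_r$.

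Suppose $\tilde a'\ne\tilde a$. The $J+1$ ordered coordinates of $\tilde a'-\tilde a$ have a gap of length $\gamma\ge\max_j|\tilde a_j'-\tilde a_j|/J$. Let $S$ index the coordinates above this gap. Put $\sigma=1$ if $0\notin S$, and $\sigma=-1$ otherwise.

For $0<u<\min(\gamma,u_0)$, apply (5.2) with $b=\tilde a+\sigma u\iota$ and $b'=\tilde a'$. This gives
$$\Lambda_S(a')\ge\Lambda_S(a+\sigma u\iota)\ge\Lambda_S(a)+\theta u.$$
Therefore
$$\theta\min(\gamma,u_0)\le L|a'-a|.\tag{5.3}$$

Taking $a=a'$ in (5.3) shows that $\delta$ is well defined. As in Section 4, it is then locally constant along $\iota$, and $a+\delta(a)$ matches $a$ at radius $r$ for $a\in\mathcal A_r$. Every point of the open set $\mathcal A$ has a neighbourhood inside some $\mathcal A_r$. So (5.3) also shows that $\delta$ is locally Lipschitz.

By Rademacher's theorem, $\delta$ is differentiable almost everywhere. At such a point $a$, apply Lemma 1 with $a'=a+\tau e_i$, where $e_i$ is the $i$th unit vector. The right side of (4.1) is $O(\tau^2)$. Subtracting the case $v=0$, dividing by $\tau$ and letting $\tau\to0$, we obtain
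$$\big(\Lambda(a+u\iota)-\Lambda(a)\big)\cdot\partial_i\delta(a)=0$$
for small $u$, and hence for all $u$ by analyticity. Differentiating in $u$ and using (2.1) gives (5.1). ∎

The next lemma shows that IIA destroys identification in every regular ARUM, however widely the price varies. For logit, its construction yields a nested logit.

**Lemma 7.** *Suppose two alternatives $i,j\ge1$ satisfy IIA. Then there is an ARUM $(\tilde\Lambda,\tilde h)$ with the same choice probabilities for all $x\in\mathcal X$ and $w\in\mathbb R$, and with $\tilde h_i-\tilde h_j=(h_i-h_j)/2$.*

*Proof.* Let the pair be $1,2$, and write $\Lambda_1/(\Lambda_1+\Lambda_2)=Q(a_2-a_1)$. The function $Q$ is smooth and takes values in $(0,1)$. It is nonincreasing, because $\Lambda_1$ rises and $\Lambda_2$ falls with $a_1$. Define
$$K(t)=t_2+\int_0^{t_1-t_2}Q(s)\,ds.$$
With subscripts denoting derivatives, $(K_1,K_2)=(Q,1-Q)$ and $K_{12}\ge0$. Also $K(t+u\iota)=K(t)+u$.

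Differentiate $(1-Q)\Lambda_1=Q\Lambda_2$ along $\iota$. By (2.1), the vector $(\partial_1F,\partial_2F)$ is parallel to $(K_1,K_2)$. The level curves of $K$ in the $(t_1,t_2)$-plane are connected and meet the diagonal, so
$$F(t)=\Psi(K(t),t_3,\dots,t_J),\qquad\text{where }\Psi(s,\cdot)=F(s,s,\cdot).$$
Put $\Phi=\partial_3\cdots\partial_J\Psi$, where $\partial_l$ acts on $t_l$, and let primes denote derivatives in the first argument. Then $f=\Phi''K_1K_2+\Phi'K_{12}$. Moreover $\Phi'\ge0$, since mixed partial derivatives of $F$ in distinct variables are nonnegative.

Now define
$$\tilde K(t)=\tfrac12K(2t),\qquad\tilde F(t)=\Psi(\tilde K(t),t_3,\dots,t_J),$$
$$T(t)=\Big(\frac{t_1+K(t)}2,\ \frac{t_2+K(t)}2,\ t_3,\dots,t_J\Big).$$
The map $T$ is a bijection that commutes with translation along $\iota$. Direct calculation gives
$$\tilde K\circ T=K,\qquad(\nabla\tilde K)\circ T=\nabla K,\qquad\tilde K_{12}\circ T=2K_{12}.$$
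Hence $(\nabla\tilde F)\circ T=\nabla F$, and
$$(\partial_1\cdots\partial_J\tilde F)\circ T=f+\Phi'K_{12}>0.$$

Since $\tilde K(t)\le Q(0)t_1+(1-Q(0))t_2$, the function $\tilde F$ tends to zero when any one argument tends to $-\infty$. Also $\tilde F(u\iota)=F(u\iota)\to1$ as $u\to\infty$. So $\tilde F$ is a distribution function. By (2.1), the index $\tilde h=-T(-h)$ reproduces the choice probabilities at every price. ∎

We consider three families of true models.

* **Probit.** $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ nonsingular.
* **Independent shocks.** The model is regular and $\varepsilon_j=\eta_j-\eta_0$, with $\eta_0,\dots,\eta_J$ independent. The shocks $\eta_1,\dots,\eta_J$ have bounded positive $C^1$ densities. The characteristic function of $\eta_0$ is nonzero on a dense set.
* **Latent class logit.** $\Lambda_j(a)=\sum_c\pi_c\,e^{a_j+\mu_{cj}}/(1+\sum_le^{a_l+\mu_{cl}})$, with finitely many distinct vectors $\mu_c$ and probabilities $\pi_c>0$.

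The first and third families are always regular. The second includes normal, logistic and Gumbel shocks with arbitrary scales, and it allows $\eta_0=0$.

**Theorem 3.** *Let the true model belong to one of these families, and let $\mathcal A$ be open and connected. Then $h$ is identified among ARUMs if and only if no two of the alternatives $1,\dots,J$ satisfy IIA. Specifically:*

*(i) every probit model is identified;*

*(ii) a model with independent shocks is identified if and only if no two of $\eta_1,\dots,\eta_J$ are Gumbel with the same scale;*

*(iii) a latent class logit is identified if and only if, for all $1\le i<j\le J$, the difference $\mu_{ci}-\mu_{cj}$ varies with $c$.*

*Proof.* Let $F_j$ be the distribution function of $\eta_j$, and put $\rho_j=F_j'/F_j$. With independent shocks,
$$\partial_jF(t)=E\Big[\rho_j(t_j+\eta_0)\prod_{l=1}^JF_l(t_l+\eta_0)\Big].\tag{5.4}$$

*Necessity.* If $\eta_i$ and $\eta_j$ are Gumbel with the same scale, then $\rho_i$ and $\rho_j$ are multiples of the same exponential. By (5.4) and (2.1), the pair satisfies IIA. The same is immediate in a latent class logit with $\mu_{ci}-\mu_{cj}$ constant. Since $\mathcal A$ is open, $h_i-h_j$ is not constant. So any IIA pair prevents identification, by Lemma 7.

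*Sufficiency.* It remains to prove identification under the conditions in (i)–(iii). By Lemma 6 and connectedness, it suffices to show that the Jacobian of $\delta$ vanishes almost everywhere. For probit, this follows at once from (5.1) and Lemma 4.

In the other two cases we use the following fact. If $r_1,\dots,r_J$ are $C^1$ and $\sum_lr_l(a_l)\nabla\delta_l(a)=0$ almost everywhere in $\mathcal A$, then
$$r_j'(a_j)\,\partial_i\delta_j=r_i'(a_i)\,\partial_j\delta_i\quad\text{almost everywhere, for }i\ne j.\tag{5.5}$$
To see this, let $\zeta$ be a smooth test function. Integration by parts gives
$$\int\sum_lr_l\,(\partial_i\delta_l\,\partial_j\zeta-\partial_j\delta_l\,\partial_i\zeta)=-\int\zeta\,(r_j'\,\partial_i\delta_j-r_i'\,\partial_j\delta_i)$$
for smooth $\delta$. The identity extends to locally Lipschitz $\delta$ by mollification. Its left side is zero by hypothesis, which proves (5.5).

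We will deduce that $\partial_i\delta_j=0$ almost everywhere for all $i\ne j$. Since $\sum_i\partial_i\delta_j=\partial_\iota\delta_j=0$, this will complete the proof.

*Latent class logit.* Put $I_c(a)=\sum_le^{a_l+\mu_{cl}}$. Integrating (5.1) by means of (2.1) gives $\sum_j\Lambda_j(a+u\iota)\nabla\delta_j(a)=0$ for all $u$. With $z=e^u$, this reads
$$\sum_c\frac{\pi_cz}{1+zI_c(a)}\sum_je^{a_j+\mu_{cj}}\nabla\delta_j(a)=0\quad\text{for all }z>0.$$
For almost every $a$ the numbers $I_c(a)$ are distinct, so the rational functions of $z$ are linearly independent. Each inner sum therefore vanishes. By (5.5),
$$e^{a_j+\mu_{cj}}\partial_i\delta_j=e^{a_i+\mu_{ci}}\partial_j\delta_i\quad\text{for every }c.$$
As $\mu_{ci}-\mu_{cj}$ varies with $c$, both derivatives are zero.

*Independent shocks.* Fix $a$ satisfying (5.1), and define the continuous integrable function
$$q(u)=\prod_lF_l(u-a_l)\sum_j\rho_j(u-a_j)\nabla\delta_j(a).$$
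By (5.1) and (5.4), $E[q(u+\eta_0)]=0$ for all $u$. The Fourier transform of $q$ thus vanishes on a dense set, so $q=0$. Hence $\sum_j\rho_j(u-a_j)\nabla\delta_j(a)=0$ for all $u$.

Apply (5.5) for each rational $u$, and use continuity in $u$. For almost every $a$, we obtain
$$\rho_j'(u-a_j)\,\partial_i\delta_j(a)=\rho_i'(u-a_i)\,\partial_j\delta_i(a)\quad\text{for all }u.$$
Each $\rho_l$ is positive and integrable at $+\infty$, so no $\rho_l'$ is identically zero.

Suppose $\partial_i\delta_j\ne0$ on a set of positive measure. Then $\rho_j'$ is a nonzero multiple of $\rho_i'(\cdot+\tau)$ for all $\tau$ in a set of positive measure. The shifts $s$ for which $\rho_i'(\cdot+s)$ is a nonzero multiple of $\rho_i'$ form a group. This group contains all differences of such $\tau$. By Steinhaus's theorem it contains an interval, and so it equals $\mathbb R$.

Thus $\rho_i'$ has no zeros, and $\rho_i'/\rho_i'(0)$ is a continuous solution of Cauchy's exponential equation. It follows that $\rho_i'$ and $\rho_j'$ are both multiples of $e^{-\beta u}$ for one $\beta$. Positivity and integrability at $+\infty$ force $\beta>0$, and force $\rho_i$ and $\rho_j$ themselves to be multiples of $e^{-\beta u}$. So $\eta_i$ and $\eta_j$ are Gumbel with scale $1/\beta$, contrary to assumption. ∎

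The index support in Theorem 3 may be arbitrarily small. The researcher need not know the family, since the competing model ranges over all ARUMs. The theorem also shows how little mixing is needed: two latent classes can identify a model with any number of alternatives.

### 5.2. Competing risks

Suppose the cumulative incidence functions (2.3) are observed for log durations in an open interval $I$. Here $k=1$ and $m=J-1$, so Theorems 1 and 3 give the following result.

**Corollary 1.** *Consider model (2.2), where $\varepsilon$ has a density. Competing models may have any joint distribution of the shocks.*

*(i) Suppose that, for each $x$, the constant and the $J$ cumulative incidence functions are linearly independent on every open subinterval of $I$. Then $h$ is identified if any two points of $h(\mathcal X)$ are joined by a curve of finite length in $h(\mathcal X)$. For $J\le3$, it suffices that $h(\mathcal X)$ be connected.*

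*(ii) Suppose $\{w\iota-h(x):w\in I,\ x\in\mathcal X\}$ is open and connected. Then $h$ is identified if the latent failure times are jointly nondegenerate lognormal given $X$. If they are independent Weibull given $X$, then $h$ is identified if and only if their shape parameters are distinct.*

Once $h$ is identified and normalized, so is $F(h(x)-w\iota)=\Pr(\ln Y>w\mid X=x)$ for $w\in I$.

The condition in (i) can be checked from the data. It says that the cause-specific hazards are linearly independent as functions of time. It replaces the $J$ special regressors of FK, the limit arguments of Heckman and Honoré (1989), and the operator condition of Lee and Lewbel (2013). By (ii), the lognormal Roy model with any number of sectors is also identified without exclusion restrictions, large support or knowledge of normality.

## 6. Conclusion

Utility maximization can replace all but one of the special regressors in an index model, provided substitution patterns change with the remaining one. A purely topological support condition allows exactly two regressors to be dropped. Beyond that, connectedness must be strengthened, and curves of finite length are enough. In probit, independent shock and latent class logit models, IIA is the only obstacle to identification from a single price.

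Two identification questions remain open. We do not know whether connectedness suffices for $3\le m\le6$ when competing models must be ARUMs. Nor do we have an exact condition for identification from one price outside the three families of Theorem 3. For estimation, a natural starting point is (1.2), which is linear in the derivative of $h$.
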